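\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\gP}{\mathcal{P}}
\begin{document}

\begin{center}
{\bf\LARGE A Short Proof of a Corrected Voronoi Bound for\\[0.2em]
Sigmoid-Gated Multinomial Logistic\\[0.2em] Mixture of Experts}

\vspace{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The main theorem of Pham, Cao, Nguyen, Nguyen, Ho and Rinaldo (2026) concerns over-specified multinomial logistic mixtures of experts with a sigmoid gate. It asserts that the Hellinger distance dominates a Voronoi loss between mixing measures. We show that the statement is false as printed: the total mass of the mixing measure is never identifiable, and some admissible true parameters remain unidentifiable after normalization. We then give a short, elementary proof of a corrected statement with the same loss and the same rates. It covers every input dimension, number of classes and number of fitted experts, and an open set of true parameters of full measure, provided that there are at least two true experts. The bound follows from one Taylor expansion and the injectivity of one linear map on a finite-dimensional space. We prove both this injectivity and the identifiability of the model by turning the true scores into independent variables and sending them to infinity.
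\end{abstract}

\section{Introduction}

A mixture of experts (MoE) \cite{jacobs} averages several predictors with weights that depend on the input. Pham et al.\ \cite{pham} studied the multinomial logistic MoE (MLMoE) whose weights are normalized positive multiples of sigmoids. Their Theorem~1 states that
\begin{equation}\label{eq:printed}
\E_X\big[d_H(p_G(X),p_{G^*}(X))\big]\gtrsim \gD_1(G,G^*)
\end{equation}
for every fitted mixing measure $G$. Here $G^*$ is the true mixing measure, $p_G(x)$ is the vector of class probabilities, and $\gD_1$ is a Voronoi loss. The inequality converts a density estimation rate into rates for the individual gates and experts.

The argument in \cite{pham} is the only one for this theorem that we know. It uses multi-index expansions of two different orders, nested arguments by contradiction, and Fatou's lemma. It rests on a linear independence claim, made without proof at the end of its Step~3, and on an identifiability claim. Neither claim is true as stated, and neither is \eqref{eq:printed}. The printed theorem therefore cannot be proved, and we prove a corrected version instead.

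\textbf{Contributions.} The results are summarized in Table~\ref{tab:summary}.

\emph{A direct proof of the bound.} We record the discrepancy between $G$ and $G^*$ in one polynomial per Voronoi cell. The norm of these polynomials dominates the loss, and the Hellinger distance dominates their image under a fixed linear map, up to a small remainder. All cells are treated together, and the deduction takes less than a page (Appendix~\ref{app:main}).

\emph{Proofs of the two underlying facts.} We prove the correct forms of linear independence and identifiability when there are at least two true experts and the true slopes are linearly independent over $\Q$. No such condition is imposed on the fitted measure. We use no theorem about mixture models or empirical processes.

\emph{Counterexamples.} Each of our three changes is needed: normalizing the mass, requiring two true experts, and removing an exceptional set of true parameters.

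Section~\ref{sec:main} states the corrected theorem, Section~\ref{sec:counter} gives the counterexamples, and Section~\ref{sec:discussion} discusses what remains open. All proofs are in the appendices.

\begin{table}[ht]
\centering\small
\caption{Status of the Hellinger lower bound with $k^*$ true experts.}
\label{tab:summary}
\begin{tabular}{|l|l|c|l|}
\hline
\textbf{Mixing measures}&\textbf{True parameters}&\textbf{Bound}&\textbf{Result}\\\hline
Normalized&$k^*\ge2$, outside a closed null set&holds&Theorem~\ref{thm:main}\\\hline
Not normalized&any&fails&Theorem~\ref{thm:counter}(a)\\\hline
Normalized&$k^*=1$&fails&Theorem~\ref{thm:counter}(b)\\\hline
Normalized&$k^*=2$ with opposite gates&fails&Theorem~\ref{thm:counter}(b)\\\hline
Normalized&some expert is constant&fails&Theorem~\ref{thm:counter}(b)\\\hline
\end{tabular}
\end{table}

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $e_\ell$ for a coordinate vector, and $\|\cdot\|$ for the Euclidean norm of a vector or of a list of coefficients. For a vector-valued function $\varphi$, put $\|\varphi\|_{L^1}=\E_X\|\varphi(X)\|_1$. The Hellinger distance between probability vectors is $d_H(p,q)=\|\sqrt p-\sqrt q\|/\sqrt2$. By the Cauchy--Schwarz inequality, $\|p-q\|_1\le2\sqrt2\,d_H(p,q)$. Constants implicit in $\lesssim$, $\gtrsim$, $\asymp$ and $\gO_P$ do not depend on the fitted measure or on the sample size.

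\section{Related Work}

The model, the loss and the form of the bound come from \cite{pham}, which builds on the softmax-gated analysis in \cite{softmax}. Voronoi losses are due to Manole and Ho \cite{manole}. Zhang and Zhang \cite{zhang} showed that certain Voronoi bounds for softmax-gated Gaussian MoE fail because of exact symmetries. Our counterexamples are in the same spirit, but use different symmetries.

The scheme of a second-order expansion near the truth and compactness away from it goes back to Chen \cite{chen}. See Nguyen \cite{nguyen} for its Wasserstein form and Do, Do and Nguyen \cite{do} for mixtures of regressions. Measuring a perturbation by its local moments of order at most two is the viewpoint of Gassiat and van Handel \cite{gassiat}. Our density estimate is the standard union bound on square roots of likelihood ratios; see, for example, Wong and Shen \cite{wong}.

For identifiability, \cite{pham} appeals to the work of Gr\"un and Leisch \cite{grun} on multinomial logit mixtures. We borrow two ideas from the theory of neural networks instead. One is to use the complex poles of the sigmoid, as in Albertini, Sontag and Maillot \cite{albertini} and Fefferman \cite{fefferman}. The other is to use rational independence to replace one input by several, which Vla\v{c}i\'c and B\"olcskei \cite{vlacic} call input splitting. Lemma~\ref{lem:split} is an algebraic version of that idea.

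\section{Corrected Bound for the Modified Sigmoid Gate}\label{sec:main}

\textbf{Problem setup.} There are $K\ge2$ classes, and the input $X$ takes values in $\mathcal X\subset\R^d$. Let $\sigma(t)=1/(1+e^{-t})$. Every $y\in\R^{K-1}$ is given an extra coordinate $y_K=0$, and $F(y)\in\R^K$ is the probability vector
\[
F_\ell(y)=\frac{e^{y_\ell}}{\sum_{r=1}^Ke^{y_r}},\qquad \ell\in[K].
\]
We identify an atom $\theta=(\alpha,\beta,a,b)$ with the affine map $\theta(x)=(g(x),h(x))\in\R\times\R^{K-1}$, where
\[
g(x)=\alpha^\top x+\beta,\qquad h_\ell(x)=a_\ell^\top x+b_\ell\quad(\ell\in[K-1]).
\]
These $K$ affine functions are the \emph{scores} of the atom. A mixing measure $G=\sum_iw_i\delta_{\theta_i}$, with finitely many weights $w_i=e^{\gamma_i}$, defines the conditional law
\[
p_G(x)=\frac{\sum_iw_i\,\sigma(g_i(x))\,F(h_i(x))}{\sum_iw_i\,\sigma(g_i(x))}.
\]
This law does not change when $G$ is replaced by its normalization $\overline G=G/\sum_iw_i$. The data $(X_1,Y_1),\dots,(X_n,Y_n)$ are i.i.d., and $Y$ given $X$ has law $p_{G^*}(X)$, where $G^*=\sum_{j=1}^{k^*}w_j^*\delta_{\theta_j^*}$.

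\textbf{Maximum likelihood estimation.} Let $\gG_k(\Theta)$ consist of the mixing measures with at most $k$ components $(\gamma_i,\theta_i)\in\Theta$. The estimator $\widehat G_n$ is any maximizer of the conditional likelihood over $\gG_k(\Theta)$.

\textbf{Assumptions.} The hypotheses of \cite{pham} are the following.

(\textbf{A.1}) $\Theta$ is compact and $\mathcal X$ is bounded.\\
(\textbf{A.2}) No two true experts coincide.\\
(\textbf{A.3}) Class $K$ has score zero in each true expert, and $\gamma^*_{k^*}=0$.\\
(\textbf{A.4}) Some $\alpha_j^*$ is nonzero.

We assume (A.1) throughout and make two conventions explicit. First, class $K$ has score zero in the fitted experts too, as in our setup. Otherwise a common shift of the class scores would alter the loss but not the law. Second, the support of $X$ has positive Lebesgue measure, as is the case whenever $X$ has a density. The proof in \cite{pham} tacitly makes such an assumption when it integrates over the input. We also introduce one new condition.

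(\textbf{A.5}) $k^*\ge2$, and the $k^*K$ slope vectors $\alpha_j^*$, $a_{j\ell}^*$ ($j\in[k^*]$, $\ell\in[K-1]$) are linearly independent over $\Q$.

This condition implies (A.2) and (A.4), and it leaves the weights and intercepts free. For $k^*\ge2$ it excludes only countably many proper linear subspaces. It therefore holds almost everywhere in every dimension, including $d=1$.

\begin{proposition}[Identifiability]\label{prop:ident}
Assume {\rm(A.5)}. If a mixing measure $G$ satisfies $p_G(X)=p_{G^*}(X)$ almost surely, then $G$ is a positive multiple of $G^*$.
\end{proposition}

\begin{proposition}[Density estimation rate]\label{prop:density}
If $G^*\in\gG_k(\Theta)$, then
\[
\E_X\big[d_H(p_{\widehat G_n}(X),p_{G^*}(X))\big]=\gO_P\big(\sqrt{Kdk\log(n)/n}\big).
\]
\end{proposition}

These are proved in Appendices~\ref{app:ident} and~\ref{app:density}. The second is Proposition~2 of \cite{pham}, which we reprove without bracketing entropy.

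\textbf{Voronoi loss.} Let $\gA_j$ be the set of indices $i$ for which $\theta_j^*$ is a nearest true atom to $\theta_i$. Put
\[
R_{ij}(r)=\|\alpha_i-\alpha_j^*\|^r+|\beta_i-\beta_j^*|^r+\sum_{\ell=1}^{K-1}\big(\|a_{i\ell}-a^*_{j\ell}\|^r+|b_{i\ell}-b^*_{j\ell}|^r\big)\asymp\|\theta_i-\theta_j^*\|^r .
\]
The loss of \cite{pham} is
\[
\gD_1(G,G^*)=\sum_{j=1}^{k^*}\Big|\sum_{i\in\gA_j}w_i-w_j^*\Big|
+\sum_{j:|\gA_j|=1}\sum_{i\in\gA_j}w_iR_{ij}(1)
+\sum_{j:|\gA_j|>1}\sum_{i\in\gA_j}w_iR_{ij}(2).
\]

\begin{theorem}\label{thm:main}
Assume {\rm(A.5)}. For every $k$ there is $c>0$ such that
\begin{equation}\label{eq:main}
\E_X\big[d_H(p_G(X),p_{G^*}(X))\big]\ge c\,\gD_1(\overline G,\overline{G^*})\qquad\text{for all }G\in\gG_k(\Theta).
\end{equation}
The constant can be chosen so that \eqref{eq:main} holds for all true parameters in a neighborhood of those of $G^*$, whether or not they satisfy {\rm(A.5)}. Thus, for each $k^*\ge2$, the bound holds outside a closed Lebesgue-null set of true parameters. If $G^*\in\gG_k(\Theta)$ lies outside that set, then
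\[
\gD_1\big(\overline{\widehat G_n},\overline{G^*}\big)=\gO_P\big(\sqrt{Kdk\log(n)/n}\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. When $G$ and $G^*$ have the same total mass, \eqref{eq:main} is exactly \eqref{eq:printed}. The normalized weights are bounded below by (A.1), so we recover the rates announced in \cite{pham}. They are $(\log(n)/n)^{1/2}$ for a true atom fitted by one component and $(\log(n)/n)^{1/4}$ for a true atom fitted by several. The experts inherit these rates because $F$ is Lipschitz.

\section{Counterexamples to the Uncorrected Bound}\label{sec:counter}

\begin{theorem}\label{thm:counter}
Let $G^*$ satisfy {\rm(A.2)--(A.4)}, let $k>k^*$, and let $\Theta$ be a sufficiently large box.
\begin{enumerate}
\item[(a)] Some $G\in\gG_k(\Theta)$ has $p_G=p_{G^*}$ and $\gD_1(G,G^*)>0$. It can be chosen with $\gamma_{k^*}=0$.
\item[(b)] Some $G\in\gG_k(\Theta)$ has $p_G=p_{G^*}$ and $\gD_1(\overline G,\overline{G^*})>0$ in each of these cases:
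{\rm(i)} $k^*=1$; {\rm(ii)} $k^*=2$ and $g_2^*=-g_1^*$; {\rm(iii)} $a_j^*=0$ for some $j$.
\item[(c)] In cases {\rm(i)} and {\rm(ii)}, this $G$ can be chosen to have $k^*$ atoms and to satisfy {\rm(A.2)--(A.4)}. No estimator is consistent in the normalized loss under both $G$ and $G^*$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:counter}. Part (a) reflects the identity
\begin{equation}\label{eq:relation}
\sum_{j=1}^{k^*}w_j^*\,\sigma(g_j^*(x))\big(F(h_j^*(x))-p_{G^*}(x)\big)=0.
\end{equation}
It holds for every $G^*$, and it is a nontrivial linear relation among the functions that Step~3 of \cite[Appendix~A.1]{pham} treats as independent.

\section{Discussion}\label{sec:discussion}

The rates claimed in \cite{pham} are correct for normalized mixing measures at almost every truth with two or more experts. They follow by linear algebra once the relation \eqref{eq:relation} is factored out.

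\textbf{Practical implications.}

\emph{(I.1) Weights should be compared after normalization.} The likelihood carries no information about their common scale.

\emph{(I.2) A sigmoid gate does not make constant experts identifiable.} Case (iii) of Theorem~\ref{thm:counter} is Regime~2 of \cite{softmax}. This is the regime in which \cite{pham} claims an advantage over the softmax gate, so that comparison cannot be based on \eqref{eq:printed}.

\emph{(I.3) Two opposite gates are a degenerate design.} The simulation in \cite[Appendix~C.1]{pham} uses $(\alpha^*,\beta^*)=\pm(1,0.5)$ and so falls under case (ii).

\textbf{Limitations and Future Directions.} We do not determine the exceptional set exactly. It contains the cases in Theorem~\ref{thm:counter}(b), it avoids every truth satisfying (A.5), and it may depend on $k$ and $\Theta$. As in \cite{pham}, the constant $c$ is not explicit, and the rates are for fixed $K$, $d$ and $k$. We do not address the results of \cite{pham} on gates with a temperature.

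\appendix

\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

For $\zeta=(s,y)\in\R\times\R^{K-1}$ and $q\in\R^K$, put $\Phi(\zeta;q)=\sigma(s)(F(y)-q)$. Let $\gP$ be the finite-dimensional space of tuples $P=(P_1,\dots,P_{k^*})$ of polynomials $P_j(x,\xi)$, of degree at most two in $x\in\R^d$ and at most two in $\xi\in\R^K$, such that $\sum_jP_j(x,0)\equiv0$. Define a linear map $T:\gP\to L^1$ by
\[
(TP)(x)=\sum_{j=1}^{k^*}\big[P_j(x,\nabla_\zeta)\Phi\big]\big(\theta_j^*(x);\,p_{G^*}(x)\big).
\]
The derivatives act on $\zeta$ only. The following lemma is proved in Appendix~\ref{app:inj}.

\begin{lemma}\label{lem:inj}
Under {\rm(A.5)}, $T$ is injective. Consequently $\|TP\|_{L^1}\gtrsim\|P\|$ on $\gP$.
\end{lemma}

Normalize $G$ and $G^*$ to have mass one. Write $H(G)$ for the left side of \eqref{eq:main}, and put $\rho(G)=\max_i\min_j\|\theta_i-\theta_j^*\|$.

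\textbf{Local structure.} Suppose that $\rho(G)$ is less than half the minimal distance between true atoms, so that the cells are disjoint. For $i\in\gA_j$ let $\Delta_i=\theta_i-\theta_j^*$, an affine map from $\R^d$ to $\R^K$. Set $V=\sum_iw_i\|\Delta_i\|^2$ and
\[
P_j(x,\xi)=\sum_{i\in\gA_j}w_i\Big[1+\Delta_i(x)^\top\xi+\tfrac12\big(\Delta_i(x)^\top\xi\big)^2\Big]-w_j^* .
\]
The two masses agree, so $P\in\gP$. Split $P_j$ according to the degree in $\xi$.
\begin{itemize}
\item The part of degree zero is $\sum_{i\in\gA_j}w_i-w_j^*$.
\item If $\gA_j=\{i\}$, the coefficients of the part of degree one are those of $w_i\Delta_i$.
\item The average of the part of degree two over $(x,\xi)\in\{\pm1\}^{d+K}$ is $\frac12\sum_{i\in\gA_j}w_i\|\Delta_i\|^2$.
\end{itemize}
Each of these quantities is a fixed linear function of $P$. Hence
\begin{equation}\label{eq:coeff}
\gD_1(G,G^*)+V\lesssim\|P\|.
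\end{equation}

Now consider
\[
\varphi(x)=\sum_iw_i\,\Phi\big(\theta_i(x);p_{G^*}(x)\big)=\Big(\sum_iw_i\,\sigma(g_i(x))\Big)\big(p_G(x)-p_{G^*}(x)\big).
\]
The first factor on the right is at most one, so $\|\varphi\|_{L^1}\le2\sqrt2\,H(G)$. Expand the $i$-th term of $\varphi$ to second order about $\theta_j^*(x)$, where $i\in\gA_j$. By \eqref{eq:relation}, the Taylor polynomials add up to $TP$. The third derivatives of $\Phi$ are bounded and so is $\mathcal X$, so $\|\varphi-TP\|_{L^1}\lesssim\sum_iw_i\|\Delta_i\|^3\le\rho(G)V$. Lemma~\ref{lem:inj} and \eqref{eq:coeff} now give constants $c_1,C_1>0$ with
\[
2\sqrt2\,H(G)\ge\|TP\|_{L^1}-\|\varphi-TP\|_{L^1}\ge\big(c_1-C_1\rho(G)\big)\|P\|.
\]
By \eqref{eq:coeff} again, there is $\rho_0>0$ such that \eqref{eq:main} holds whenever $\rho(G)\le\rho_0$.

\textbf{Global structure.} The parameter lists in $\bigcup_{k'\le k}\Theta^{k'}$ with $\rho\ge\rho_0/2$ form a compact set. On this set $H$ is continuous, and it is positive by Proposition~\ref{prop:ident}. So $H\ge\eta$ there for some $\eta>0$. Since $\gD_1$ is bounded, \eqref{eq:main} follows.

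\textbf{Nearby true parameters.} The operator $T$ depends continuously on the true parameters. Hence $c_1$, $C_1$ and $\rho_0$ can be chosen to serve every truth $G'$ near $G^*$. Shrink the neighborhood so that each atom moves by at most $\rho_0/2$ and $H(G')\le\eta/2$. If some atom of $G$ is at distance at least $\rho_0$ from all atoms of $G'$, then $\rho(G)\ge\rho_0/2$. The triangle inequality then gives $\E_X[d_H(p_G(X),p_{G'}(X))]\ge\eta/2$. Thus \eqref{eq:main} holds uniformly on the neighborhood.

The union of these neighborhoods is open and contains almost every parameter. The rate for $\widehat G_n$ follows from \eqref{eq:main} and Proposition~\ref{prop:density}.\qed

This proof uses (A.5) only through Lemma~\ref{lem:inj}, Proposition~\ref{prop:ident} and the distinctness of the true atoms. It applies unchanged to any other $G^*$ with these three properties.

\subsection{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

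(a) Take $G=2G^*$, listing the last atom twice with weight $w^*_{k^*}=1$.

(b) It suffices to find $G$ with $p_G=p_{G^*}$ and with an atom outside the support of $G^*$. In case (i) the gate cancels, so we may change $\beta_1^*$. In case (ii), the identity $\sigma(t)/\sigma(-t)=e^t$ shows that the two gates have ratio $\exp(\gamma_1^*-\gamma_2^*+g_1^*(x))$. This ratio is preserved by
\[
(\gamma_1^*,\beta_1^*,\beta_2^*)\mapsto(\gamma_1^*-1,\ \beta_1^*+1,\ \beta_2^*-1).
\]
In case (iii), the $j$-th expert is the constant $F(b_j^*)$, an interior point of the simplex. Write it as $\frac12(F(b')+F(b''))$ with $b'\ne b''$ close to $b_j^*$. Replace the $j$-th atom by two atoms of weight $w_j^*/2$ that have the same gate and these two constant experts.

(c) The changes made in cases (i) and (ii) preserve $k^*$ and (A.2)--(A.4), and the data have the same law under $G$ and $G^*$. Convergence in $\gD_1$ implies weak convergence. A normalized estimator cannot converge in probability to both $\overline G$ and $\overline{G^*}$.\qed

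\section{Proofs of Auxiliary Results}

\subsection{Splitting the Input}

Write a point $z\in\R^{k^*K}$ as $(z_1,\dots,z_{k^*})$, with $z_j=(s_j,y_j)\in\R\times\R^{K-1}$. We also write $z=(s,y)$, where $s=(s_j)_j$ and $y=(y_j)_j$.

\begin{lemma}\label{lem:split}
Assume {\rm(A.5)}. Let $\mathcal U$ be a finite set of affine functions on $\R^d$ that contains the true scores. There is an injective map $u\mapsto\tilde u$ from $\mathcal U$ to the affine functions of $z$, with $\tilde g_j^*=s_j$ and $\tilde h^*_{j\ell}=y_{j\ell}$, such that for every polynomial $\Pi$,
\[
\Pi\big(X,(e^{u(X)})_{u\in\mathcal U}\big)=0\ \text{ almost surely}\quad\Longrightarrow\quad
\Pi\big(x,(e^{\tilde u(z)})_{u\in\mathcal U}\big)=0\ \text{ for all }x\text{ and }z.
\]
\end{lemma}

\begin{proof}
Send the true slopes to the corresponding coordinate vectors of $\R^{k^*K}$. Extend this to an injective $\Q$-linear map $L$ on the rational span of all slopes in $\mathcal U$. This is possible because $\R^{k^*K}$ has infinite dimension over $\Q$. Let $z^*$ be the vector of true intercepts. For $u(x)=v^\top x+b$, put $\tilde u(z)=(Lv)^\top(z-z^*)+b$. This map is injective and sends the true scores to the coordinates.

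Collect terms to write $\Pi(x,(e^{u(x)})_u)=\sum_vq_v(x)e^{v^\top x}$, with distinct vectors $v$ and polynomials $q_v$. This real-analytic function vanishes on the support of $X$, which has positive measure, so it vanishes everywhere. Then every $q_v$ is zero, since otherwise one term would dominate along a generic ray. By additivity of $L$, we get $\Pi(x,(e^{\tilde u(z)})_u)=\sum_vq_v(x)e^{(Lv)^\top(z-z^*)}=0$.
\end{proof}

The lemma also applies to identities involving $\sigma$, $F$, their derivatives and $p_G$. Their denominators are positive sums of exponentials and can be cleared. After the substitution, $p_{G^*}$ becomes
\[
p(z)=\sum_j\omega_j(s)F(y_j),\qquad \omega_j(s)=\frac{w_j^*\sigma(s_j)}{\sum_mw_m^*\sigma(s_m)}.
\]
We use the following limit twice. To \emph{isolate $j$} means to set $y_j=te_1$ and $y_m=-t(1,\dots,1)$ for $m\ne j$, let $t\to\infty$, and read off the coordinate of class~1. In this limit $F(y_j)\to e_1$ and $F(y_m)\to e_K$, so $p(z)$ yields $\omega_j(s)$. The first and second derivatives of $F$ tend to zero, because $\partial_rF_\ell=F_\ell(\mathbf 1_{\{r=\ell\}}-F_r)$.

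\subsection{Proof of Lemma~\ref{lem:inj}}\label{app:inj}

Suppose that $TP=0$. Apply Lemma~\ref{lem:split}, fix $x$, and put $D_j=P_j(x,\nabla_{z_j})$ and $S_j(s_j)=D_j[\sigma(s_j)]$. Then, for all $z$,
\begin{equation}\label{eq:kernel}
\sum_jD_j\big[\sigma(s_j)F(y_j)\big]=p(z)\sum_mS_m(s_m).
\end{equation}
Isolating $j$ gives $S_j=\omega_j\sum_mS_m$. So the ratio $S_j(s_j)/(w_j^*\sigma(s_j))$ is the same for all $j$. The $j$-th ratio depends on $s_j$ alone and $k^*\ge2$, so the common value is a constant $\lambda$. Equation \eqref{eq:kernel} becomes
\begin{equation}\label{eq:kernel2}
\sum_j(D_j-\lambda w_j^*)\big[\sigma(s_j)F(y_j)\big]=0.
\end{equation}

When all coordinates of $z$ are sufficiently negative, geometric series give
\[
\sigma(s_j)F_K(y_j)=\frac{e^{s_j}}{1+e^{s_j}}\cdot\frac1{1+\sum_{\ell<K}e^{y_{j\ell}}}=\sum_{\nu\in N}\kappa_\nu e^{\nu^\top z_j},
\]
where $N=\{1,2,\dots\}\times\{0,1,\dots\}^{K-1}$. Each $\kappa_\nu$ is a multinomial coefficient up to sign, so it is nonzero. The last coordinate of \eqref{eq:kernel2} therefore reads
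\[
\sum_j\sum_{\nu\in N}\kappa_\nu\big(P_j(x,\nu)-\lambda w_j^*\big)e^{\nu^\top z_j}=0.
\]
This is a convergent power series in the exponentials of the coordinates of $z$. Its monomials are distinct because $0\notin N$. So $P_j(x,\cdot)-\lambda w_j^*$ vanishes on $N$, a product of infinite sets, and is the zero polynomial. The constraint $\sum_jP_j(x,0)=0$ gives $\lambda=0$. As $x$ was arbitrary, $P=0$.

The lower bound on $\|TP\|_{L^1}$ holds because all norms on $\gP$ are equivalent.\qed

\subsection{Proof of Proposition~\ref{prop:ident}}\label{app:ident}

\begin{lemma}\label{lem:sigmoid}
Suppose that $\sum_iw_i\sigma(\mu_it+\tau_i)=\big(\sum_iw_i\big)\sigma(t)$ for all real $t$, where the sums are finite and all $w_i,\mu_i>0$. Then $\mu_i=1$ and $\tau_i=0$ for all $i$.
\end{lemma}

\begin{proof}
The identity extends meromorphically to $\mathbb C$. The poles of $\sigma$ are the odd multiples of $\pi\mathrm i$, each simple with residue one. All residues on the left are positive, so no pole cancels. Hence $(\pi\mathrm i-\tau_i)/\mu_i$ is a pole of $\sigma$, which gives $\tau_i=0$ and $\mu_i\le1$. Differentiating at $t=0$ gives $\sum_iw_i\mu_i=\sum_iw_i$, so every $\mu_i=1$.
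\end{proof}

Apply Lemma~\ref{lem:split} to the scores of $G$ and $G^*$, and drop the tildes. The $g_i$ and $h_i$ are now affine in $z$, and
\begin{equation}\label{eq:lifted}
\frac{\sum_iw_i\,\sigma(g_i(z))F(h_i(z))}{\sum_iw_i\,\sigma(g_i(z))}=\sum_j\omega_j(s)F(y_j)\qquad\text{for all }z.
\end{equation}
Denote their linear parts by $g_i^\circ$ and $h_i^\circ$. Say that class $\ell\in[K]$ \emph{wins} $v\in\R^{K-1}$ if $v_\ell>v_r$ for all $r\in[K]\setminus\{\ell\}$. For any fixed $b$, this is equivalent to $F(tv+b)\to e_\ell$ as $t\to\infty$. Define the open cones
\[
C_j=\{s\in\R^{k^*}:\ s_m<\min(s_j,0)\text{ for all }m\ne j\}.
\]
For $s\in C_j$ we have $\omega_j(ts)\to1$, since $\sigma(u)\asymp e^{\min(u,0)}$. The key observation is this:
\begin{equation}\label{eq:key}
\text{if $s\in C_j$, $g_i^\circ(z)\ge0$ and $\ell$ wins $y_j$, then $\ell$ wins $h_i^\circ(z)$.}
\end{equation}
Indeed, the right side of \eqref{eq:lifted} tends to $e_\ell$ along the ray $tz$. The left side is an average of probability vectors in which the weight of the $i$-th stays bounded below. So $F(h_i(tz))\to e_\ell$.

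\textbf{Step 1. Each fitted expert depends on a single $y_j$.} Fix $i$. We claim that for some $j$, the set $E_j=\{z:s\in C_j,\ y_j=0\}$ contains a point near which $g_i^\circ\ge0$. This is clear if $g_i^\circ=0$. Otherwise $g_i^\circ$ is positive at some signed coordinate vector, and each such vector lies in the closure of some $E_j$. For the direction $+s_m$ take $j=m$, and for the directions $-s_m$ and $\pm y_{m\ell}$ take any $j\neq m$.

Near that point, \eqref{eq:key} says that a class that wins $y_j$ also wins $h_i^\circ(z)$. Fix $\ell<K$ and keep the other coordinates $y_{jr}$, $r<K$, slightly negative. As $y_{j\ell}$ crosses zero upwards, the winner changes from $K$ to $\ell$, so $h_{i\ell}^\circ$ changes from negative to positive. Thus this linear form vanishes on an open piece of the hyperplane $\{y_{j\ell}=0\}$, and
\begin{equation}\label{eq:experts}
h_{i\ell}^\circ(z)=\mu_{i\ell}\,y_{j\ell}\quad\text{with }\mu_{i\ell}>0\qquad(\ell\in[K-1]).
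\end{equation}
In particular $i$ determines $j$, and we write $i\in I_j$. By homogeneity, a class that wins $y_j$ wins $h_i^\circ(z)$ for every $z$.

\textbf{Step 2. Each fitted gate depends only on $s$.} Let $i\in I_j$, $m\ne j$ and $s\in C_m$. Let $O$ be the nonempty open set of those $y$ for which $y_j$ and $y_m$ rank the $K$ classes strictly and in opposite orders. For $y\in O$ and real $t\ne0$, the vectors $ty_j$ and $ty_m$ have different winners. Step~1 and \eqref{eq:key}, applied with $m$, force
\[
g_i^\circ(s,0)+t\,g_i^\circ(0,y)=g_i^\circ(s,ty)<0 .
\]
Letting $t\to\pm\infty$ shows that $g_i^\circ(0,y)=0$ on $O$, hence for all $y$. So $g_i^\circ=\sum_mc_{im}s_m$, and this form is negative on $C_m$ for every $m\ne j$. The closure of $C_m$ contains $e_m$ and $-(1,\dots,1)$. Therefore $c_{im}\le0$ for $m\ne j$, and $\sum_mc_{im}\ge0$. As the form is nonzero,
\begin{equation}\label{eq:signs}
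c_{ij}>0\ge c_{im}\qquad(i\in I_j,\ m\ne j).
\end{equation}

\textbf{Step 3. The gates are the true ones.} Put $U_j(s)=\sum_{i\in I_j}w_i\sigma(g_i(s))$ and $W_j=\sum_{i\in I_j}w_i$. Isolating $j$ in \eqref{eq:lifted} gives $U_j=\omega_j\sum_mU_m$. So the ratio $U_j(s)/(w_j^*\sigma(s_j))$ is the same for all $j$. Equate the ratios for $m\ne j$ and let $s_j\to\infty$. By \eqref{eq:signs},
\begin{equation}\label{eq:gates}
\sum_{i\in I_m:\ c_{ij}=0}w_i\,\sigma(g_i(s))=\frac{W_j}{w_j^*}\,w_m^*\,\sigma(s_m).
\end{equation}
Letting $s_m\to\infty$ gives $W_m/w_m^*\ge W_j/w_j^*$, with equality only if the sum runs over all of $I_m$. By symmetry, equality holds for all $j\ne m$. Hence $W_m=\lambda w_m^*$ for a common $\lambda>0$, and $g_i$ depends only on $s_m$ when $i\in I_m$. Lemma~\ref{lem:sigmoid}, applied to \eqref{eq:gates}, gives $g_i=s_m$ for all $i\in I_m$.

\textbf{Step 4. The experts are the true ones.} In \eqref{eq:lifted}, let $s_m\to-\infty$ for all $m\ne j$. This gives
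\[
\sum_{i\in I_j}w_iF(h_i(y_j))=W_jF(y_j).
\]
Fix $\ell<K$ and vary $y_{j\ell}$ alone. Then $F_\ell(y_j)=\sigma(t)$ with $t=y_{j\ell}-\log\sum_{r\in[K]\setminus\{\ell\}}e^{y_{jr}}$. By \eqref{eq:experts}, $F_\ell(h_i(y_j))=\sigma(\mu_{i\ell}t+\tau_i)$ for some $\tau_i$ not depending on $t$. Lemma~\ref{lem:sigmoid} gives $F_\ell(h_i(y_j))=F_\ell(y_j)$. This holds for all $\ell<K$ and all $y_j$, so $h_i=y_j$.

The map in Lemma~\ref{lem:split} is injective, so the original atoms satisfy $\theta_i=\theta_j^*$ for $i\in I_j$. Since $W_j=\lambda w_j^*$, we conclude that $G=\lambda G^*$.\qed

\subsection{Proof of Proposition~\ref{prop:density}}\label{app:density}

Let $\Lambda(G)$ be the likelihood ratio of $G$ to $G^*$ on the sample, and put $\mathsf h(G)^2=\E_X[d_H^2(p_G(X),p_{G^*}(X))]$. By independence,
\[
\E\sqrt{\Lambda(G)}=(1-\mathsf h(G)^2)^n\le e^{-n\mathsf h(G)^2}.
\]
There are at most $M=k(1+K(d+1))\le3Kdk$ parameters, so the parameter lists of $\gG_k(\Theta)$ have a $(1/n)$-net of size $\gO(n^M)$. By smoothness and (A.1), the coordinates of $\log p_G(x)$ and $\sqrt{p_G(x)}$ are $B$-Lipschitz in the parameters for some $B$, uniformly in $x\in\mathcal X$. Since $\Lambda(\widehat G_n)\ge1$, a net point $G'$ within $1/n$ of $\widehat G_n$ satisfies $\Lambda(G')\ge e^{-B}$ and $\mathsf h(\widehat G_n)\le\mathsf h(G')+\gO(1/n)$.

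Take $r^2=2M\log(n)/n$. By Markov's inequality and a union bound, the probability that some net point has both $\mathsf h>r$ and $\Lambda\ge e^{-B}$ is $\gO(n^Me^{-nr^2})=\gO(n^{-M})$. Hence $\mathsf h(\widehat G_n)=\gO_P(r)$. By Jensen's inequality, the same bound holds for $\E_X[d_H(p_{\widehat G_n}(X),p_{G^*}(X))]$.\qed

\end{document}
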